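# Can You Shortlist Where to Advertise Before Knowing Who? Optimal Influence Maximization for Low-Rank Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Amphibious Influence Maximization* (AIM) asks for $b_c$ content providers and $b_v$ users that together spread a message as widely as possible among $n$ users. Let the provider–user probability matrix have rank at most $r$. The known algorithm for this case has ratio $(1-1/e-\epsilon)^3$, and its running time contains the factor $n^r$. We obtain ratio $1-1/e-\epsilon$ in time $2^{r\,\mathrm{polylog}\,r}$ times a fixed polynomial, for every fixed $\epsilon>0$ and all budgets, under the Independent Cascade (IC) and Linear Threshold models. Under IC, beating $1-1/e$ is known to be NP-hard already at rank one. We also show that no constant ratio is possible in time $2^{r^{1-\Omega(1)}}$ times a polynomial, assuming the randomized Satisfiability Hypothesis.

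The algorithm rests on a structural theorem. For fixed $r$ and $\epsilon$, the matrix and $b_c$ alone determine a *shortlist* of $(\log n)^{O_\epsilon(r)}$ provider sets that contains a $(1-\epsilon)$-optimal set for every monotone submodular objective on the users. For every ratio below $1/2$, a shortlist of size independent of $n$ exists. For every fixed ratio above $1/2$, some matrices require $(\log n)^{\Omega(r)}$ sets.

## 1 INTRODUCTION

An advertiser who relies on word of mouth makes two decisions. One is *where* the message appears, for example on which blogs. The other is *who* is recruited to pass it on. The decisions interact, because a well-connected user contributes nothing if none of the chosen blogs reaches her.

Chen et al. [9] modeled this as the *Amphibious Influence Maximization* (AIM) problem. A matrix $M$ gives the probability that each content provider activates each user, and activated seed users start a cascade in a social network. For example, suppose that there are two communities, and that blogs range from those read mostly in the first to those read mostly in the second. The matrix has rank two. Even so, any of the blogs may be the best choice, depending on how much exposure each community needs before a cascade starts.

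AIM is NP-hard to approximate within any constant [9]. Since provider–user matrices are often estimated by low-rank models, Chen et al. gave the *Sampled Double Greedy* (SDG) algorithm for rank $r$. Its ratio is $(1-1/e-\epsilon)^3\approx0.25$, and its running time grows as $n^r$. Lin and Lui [19] identified this factor as the obstacle to using SDG. Their algorithm AIM-$\alpha$ ignores the rank and enumerates sets of $\alpha$ providers, but its worst-case guarantee is only $(1-1/e-\epsilon)\alpha/b_c$. This leaves open whether a constant ratio requires the rank or the budget in the exponent of the input size.

**Contributions.** We show that it does not. In the following, $M$ has rank at most $r$, and $O_\epsilon$ hides a factor polynomial in $1/\epsilon$.

1. *A shortlist for all social networks* (Theorem 5.3). From $M$ and $b_c$ alone, we compute $2^{O_\epsilon(r\log^2r)}(\log n)^{O_\epsilon(r)}$ provider sets. For every monotone submodular objective on the users, one of them is $(1-\epsilon)$-optimal. The list therefore stays valid when social links or the user budget change.

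2. *The optimal ratio in fixed-parameter time* (Theorem 5.4). Selecting users for each listed set gives a $(1-1/e-\epsilon)$-approximation in time $2^{O_\epsilon(r\,\mathrm{polylog}\,r)}$ times a fixed polynomial, under the IC and LT models. To our knowledge, no constant ratio was known in time that is fixed-parameter in $r$.

3. *A threshold at one half* (Theorem 6.1). For ratios below $1/2$, the list size need not depend on $n$. For each fixed ratio above $1/2$, it can be $(\log n)^{\Omega(r)}$.

4. *A nearly matching time bound* (Theorem 6.2). Under IC and the randomized Satisfiability Hypothesis, the exponent $r\,\mathrm{polylog}\,r$ cannot be lowered to $r^{1-\Omega(1)}$ for any constant ratio.

**Paper organization.** Section 2 collects background, and Section 3 defines the problem. Section 4 presents a basic pruning algorithm, from which Section 5 builds the approximation algorithm. Section 6 proves the threshold and the time lower bound. Section 7 discusses related work, and Section 8 concludes. Two proofs are deferred to the appendix.

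## 2 BACKGROUND

### 2.1 Influence maximization

Given a social network $G=(V,E)$, let $\sigma(A)$ be the expected number of users influenced when $A\subseteq V$ is initially active. Under the *Independent Cascade* (IC) and *Linear Threshold* (LT) models, $\sigma(A)$ is the expected number of nodes reachable from $A$ in an efficiently samplable random subgraph. Hence $\sigma$ is monotone and submodular [16]. Greedy selection achieves ratio $1-1/e-\epsilon$ under a cardinality budget. Under IC, ratio $1-1/e+\epsilon$ is NP-hard [11, 16].

### 2.2 Standard tools

**(F1) Nets.** In a normed space of dimension at most $r$, a ball of radius $R$ can be partitioned into at most $(1+4R/\xi)^r$ parts of diameter at most $\xi$.

**(F2) Spanners [7].** A *$\kappa$-spanner* of a finite set of vectors is a linearly independent subset that generates every vector of the set with coefficients in $[-\kappa,\kappa]$. A 1-spanner always exists. A 2-spanner of $N$ vectors in $\mathbb R^r$ can be found with $N\,\mathrm{poly}(r)$ operations.

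**(F3) Sampling [8, 18].** Let $\mu$ be a distribution on the points of a finite set system of VC-dimension at most $d$, and let $0<\gamma\le1/2$.

- For an absolute constant $c_0\ge1$, there are $\lceil c_0d/\gamma^2\rceil$ points in the support of $\mu$, with repetitions allowed, whose empirical distribution is within $\gamma$ of $\mu$ on every set.
- There are $O((d/\gamma)\log(1/\gamma))$ points that meet every set of measure at least $\gamma$.

The sets $\{v:z(v)\le0\}$, for $z$ in an $r$-dimensional space of functions, have VC-dimension at most $r$. A fixed Boolean combination of $q\ge2$ halfspaces in $\mathbb R^r$ gives VC-dimension $O(rq\log q)$.

**(F4) Games [13].** For a $D\times m$ matrix with entries in $[0,1]$, one can deterministically find a distribution on rows that minimizes the largest column average up to an additive error $\gamma$. This takes $O(Dm\log(2D)/\gamma^2)$ operations.

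**(F5) Color coding [6, 23].** For a set of $N$ elements, one can construct $2^{O(b)}\log(2N)$ colorings with $b$ colors such that every $b$-subset receives distinct colors in some coloring. This takes time $2^{O(b)}N\log(2N)$.

## 3 PROBLEM DEFINITION

Table 1 lists our notation. We assume $r\ge2$, $n\ge4$, $1\le b_c\le n_c$ and $0<\epsilon<1/2$. We write $\log$ for the base-two logarithm. Running times count arithmetic operations.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $C$, $V$ | the $n_c$ providers and the $n$ users |
| $M$, $\lvert M\rvert$ | a matrix in $[0,1]^{C\times V}$, and its number of nonzero entries |
| $W$ | the row space of $M$, of dimension at most $r$ |
| $b=b_c$, $b_v$ | the budgets for providers and users |
| $p_X(v)$ | $1-\prod_{c\in X}(1-M_{cv})$ |
| $z_X(v)$ | $\sum_{c\in X}M_{cv}$ |
| $m_v$ | $\max_cM_{cv}$ |

Note that $z_X\in W$ and $1-e^{-z_X(v)}\le p_X(v)\le z_X(v)$.

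**Propagation model.** For $X\subseteq C$, let $A_X$ contain each user $v$ independently with probability $p_X(v)$. With seed users $Y$, the cascade starts from $A_X\cap Y$. The influence spread is $\sigma(X,Y)=\mathbb E\,\sigma(A_X\cap Y)$.

**Definition 3.1 (AIM [9]).** Maximize $\sigma(X,Y)$ subject to $|X|\le b_c$ and $|Y|\le b_v$. The optimal value is denoted by $OPT$.

By monotonicity, any solution can be padded to use both budgets fully.

**Shortlists.** An *objective* is a monotone submodular function $f$ on subsets of $V$ with $f(\emptyset)=0$. Write
$$F(X)=\mathbb E f(A_X),\qquad F^*=\max_{|X|\le b}F(X).$$
The function $F$ is monotone and submodular, as one sees by fixing the outcomes of all provider–user links. The choice $f(A)=\sigma(A\cap Y)$ gives $F(X)=\sigma(X,Y)$.

**Definition 3.2 (Shortlist).** A *$\rho$-shortlist* is a family $\mathcal X$ of provider sets, each of size at most $b$, such that $\max_{X\in\mathcal X}F(X)\ge\rho F^*$ for every objective $f$.

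**Existing solution and its limitation.** SDG enumerates a net that approximates $z_X$ multiplicatively at every user. Such a net can be large, since different users have small probabilities in different parts of $W$. SDG also replaces $p_X$ by $1-e^{-z_X}$, which loses a constant factor. We keep the exact probabilities and use a weaker kind of approximation. A set may be replaced by a *random* listed set, provided that each user keeps most of her activation probability in expectation.

## 4 A BASIC ALGORITHM

We first make this kind of replacement precise. We then present the algorithm `Prune`, which discards every set that it can replace.

### 4.1 Comparing provider sets

**Lemma 4.1 (Linear lower bound).** *For every objective $f$ and every $X\subseteq C$, there are weights $0\le w_v\le f(\{v\})$ such that $F(X)=\sum_vw_vp_X(v)$ and, for all $X'\subseteq C$,*
$$F(X')\ge\sum_vw_v\min\{p_{X'}(v),p_X(v)\}.$$

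*Proof.* Order the users, and let $A_{<v}$ be the part of $A$ that precedes $v$. If $A$ has independent memberships, then
$$\mathbb Ef(A)=\sum_v\Pr[v\in A]\cdot\mathbb E\big[f(A_{<v}\cup\{v\})-f(A_{<v})\big].$$
Let $w_v$ be the last expectation for $A=A_X$. Let $A'$ have independent memberships with probabilities $\min\{p_{X'},p_X\}$. We can couple $A'\subseteq A_X$, so by submodularity the corresponding expectations for $A'$ are at least $w_v$. We can also couple $A'\subseteq A_{X'}$, so $F(X')\ge\mathbb Ef(A')$. □

**Definition 4.2 (Cover).** A family $\mathcal D$ *$(\rho,\eta)$-covers* $X$ if there is a distribution $\pi$ on $\mathcal D$ such that
$$\mathbb E_{X'\sim\pi}\min\{p_{X'}(v),p_X(v)\}\ge\rho\,p_X(v)-\eta\,m_v\quad\text{for every }v\in V.$$

**Lemma 4.3 (Composition).** *Let $\rho,\rho'\in[0,1]$ and $\eta,\eta'\ge0$.*

*(a) If $\mathcal D$ $(\rho,\eta)$-covers $X$, and $\mathcal D'$ $(\rho',\eta')$-covers every member of $\mathcal D$, then $\mathcal D'$ $(\rho\rho',\eta+\eta')$-covers $X$.*

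*(b) Suppose that $\mathcal D_1$ $(\rho,\eta)$-covers $X_1$ and $\mathcal D_2$ $(\rho,\eta')$-covers $X_2$. Suppose also that the providers in $\mathcal D_1,X_1$ are disjoint from those in $\mathcal D_2,X_2$. Then $\{X_1'\cup X_2':X_i'\in\mathcal D_i\}$ $(\rho,\eta+\eta')$-covers $X_1\cup X_2$.*

*Proof.* (a) Draw $X'$ to cover $X$, and then $X''$ to cover $X'$. Fix $v$, and let $p,p',p''$ be the three activation probabilities. If $p'>0$, then $\min\{p'',p\}\ge\min\{p'',p'\}\min\{1,p/p'\}$. Hence
$$\mathbb E[\min\{p'',p\}\mid X']\ge\rho'\min\{p',p\}-\eta'm_v.$$
This also holds if $p'=0$. Now average over $X'$.

(b) Fix $v$. Let $p_i=p_{X_i}(v)$ and $\bar p_i=\min\{p_{X_i'}(v),p_i\}$. The set $X_1\cup X_2$ activates $v$ with probability $p_1+(1-p_1)p_2$. Both it and $X_1'\cup X_2'$ activate $v$ with probability at least $\bar p_1+(1-\bar p_1)\bar p_2\ge\bar p_1+(1-p_1)\bar p_2$. Take expectations. □

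### 4.2 Design of the basic algorithm

For $p_X(v)>0$, define the *loss* at $v$ from replacing $X$ by $X'$ as
$$\ell_v(X',X)=\max\{0,\;1-p_{X'}(v)/p_X(v)\}.$$
Call $v$ *relevant* to $X$ if $p_X(v)>\eta m_v$. Algorithm 1 keeps a set only when it fails to replace that set by earlier ones.

> **Algorithm 1:** `Prune`$(\mathcal A,\beta,\eta)$
>
> 1. Let $\mathcal D$ contain the first set of the family $\mathcal A$.
> 2. For each further $X\in\mathcal A$ that has a relevant user:
>    - Use (F4) to find a distribution $\pi$ on $\mathcal D$ that minimizes $\max_{v\text{ relevant to }X}\mathbb E_{X'\sim\pi}\ell_v(X',X)$ up to an additive error $\beta/2$.
>    - If this maximum exceeds $\beta$, add $X$ to $\mathcal D$.
> 3. Return $\mathcal D$.

**Analysis.** The difficulty is to show that few sets are kept. The vectors $p_X$ need not lie in a low-dimensional space, so we first reduce to the vectors $z_X$.

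**Lemma 4.4 (Grouping).** *Let $0<\gamma\le1/2$. The provider sets of size at most $b$ can be partitioned into $2^{O(r\log^2(2b)/\gamma^5)}$ groups with the following property. If $X,X'$ are in the same group, $p_X(v)>0$ and $z_{X'}(v)>(1-\gamma)z_X(v)$, then $\ell_v(X',X)\le2\gamma$.*

The proof is in the appendix. The next lemma is our main tool. In its application, $z_i$ represents a kept set, and the functionals $h_{ia}$ represent the users on whose account it was kept.

**Lemma 4.5 (Low-rank Ramsey bound).** *Let $0<\gamma\le1/2$ and $q\ge r/\gamma^2$. Let $z_1,\dots,z_N$ lie in a real vector space of dimension at most $r$. For $i\in[N]$ and $a\in[q]$, let $h_{ia}$ be a linear functional with $h_{ia}(z_i)=1$. Put*
$$J_{ij}=\{a\in[q]:|h_{ia}(z_j)|\le1-\gamma\}.$$

*(a) If $|J_{ij}|\ge\gamma q$ for all $j<i$, and $|h_{ia}(z_j)|\le R$ for all $i,a,j$, where $R\ge2$, then $N\le(r\log R)^{O(q/\gamma)}$.*

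*(b) If $|J_{ij}\cap J_{ji}|\ge\gamma q$ for all $j<i$, then $N\le r^{O(q/\gamma)}$.*

*Proof outline.* Regard each $a$ as a color. We measure its complexity by the largest approximately triangular submatrix of $(h_{ia}(z_j))_{ij}$, which has size at most $r\log R$ in case (a). Passing to a $2^{-O(q)}$ fraction of the indices halves the complexity of $\Omega(\gamma q)$ colors at once. Colors of complexity zero have bounded functionals, and a single net removes all of them from the sets $J_{ij}$. After $O(\log(r\log R)/\gamma)$ steps only one index can remain. Case (b) uses approximately diagonal submatrices, whose size is at most $r$. The appendix gives the full proof. □

**Theorem 4.6 (Basic algorithm).** *Let $0<\beta,\eta\le1/2$, and let all sets in $\mathcal A$ have size at most $b$. The output of* `Prune` *$(1-\beta,\eta)$-covers every member of $\mathcal A$, and its size is at most*
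$$2^{O(r\log^2(2b)/\beta^5)}\cdot\big(r\log(b/\eta)\big)^{O(r/\beta^3)}.\tag{1}$$

*Proof.* A kept set covers itself. For a discarded set, the covering inequality holds at relevant users by Step 2. At the other users its right side is nonpositive.

Let $\gamma=\beta/8$ and $q=\lceil c_0r/\gamma^2\rceil$. Ignore the first kept set. Let $X_1,\dots,X_N$ be the other kept sets in one group of Lemma 4.4, in the order of insertion.

When $X_i$ was inserted, the game in Step 2 had value greater than $\beta/2=4\gamma$. By the minimax theorem, there is a distribution $\mu_i$ on users relevant to $X_i$ with $\mathbb E_{v\sim\mu_i}\ell_v(X_j,X_i)>4\gamma$ for all $j<i$. Losses are at most one, so Lemma 4.4 gives
$$\mu_i\{v:z_{X_j}(v)-(1-\gamma)z_{X_i}(v)\le0\}>2\gamma.$$
These sets belong to a system of VC-dimension at most $r$. By (F3), there are relevant users $v_{i1},\dots,v_{iq}$ such that each of these sets contains at least $\gamma q$ of them.

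Define $h_{ia}(z)=z(v_{ia})/z_{X_i}(v_{ia})$ for $z\in W$. Relevance gives $0\le h_{ia}(z_{X_j})\le b/\eta$. Thus Lemma 4.5(a) applies with $R=b/\eta$. Multiplying its bound by the number of groups gives (1). □

## 5 APPROXIMATION ALGORITHM

Running `Prune` on all $\binom{n_c}{b}$ sets would take too long. We give two faster constructions, according to whether $b$ is below $b_0=500r/\epsilon^3$.

The rank of $M$, and coordinates for its rows and columns, can be computed with $\mathrm{poly}(r)(n_c+n+|M|)$ operations. To do so, scan the rows while maintaining a basis and its Gram matrix, and compare the squared norm of each row with that of its projection. Columns are handled in the same way.

### 5.1 Subroutine for small budgets

Algorithm 2 builds sets by repeated merging, and prunes after every merge.

> **Algorithm 2:** `SmallBudget`
>
> 1. Set $h=\lceil\log b\rceil$, $\beta=\epsilon/(4(h+1))$ and $\eta=\epsilon/(4bn)$. Fix a binary tree of height $h$ whose leaves are the $b$ colors.
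> 2. For each coloring of $C$ from (F5) that uses all colors, process the tree from the leaves upward:
>    - At a leaf, apply `Prune`$(\cdot,\beta,\eta)$ to the singletons of that color.
>    - At an internal node, apply `Prune`$(\cdot,\beta,\eta)$ to all unions of one set from each child.
> 3. Let $\mathcal A$ collect the root families of all these colorings. Return `Prune`$(\mathcal A,\epsilon/4,\eta)$.

**Lemma 5.1 (Small budgets).** *If $b<b_0$, Algorithm 2 returns a $(1-\epsilon)$-shortlist of size $2^{O_\epsilon(r\log^2r)}(\log n)^{O(r/\epsilon^3)}$. It uses $(\log n)^{O_\epsilon(r\,\mathrm{polylog}\,r)}(n_c+n+|M|)\log(2n_c)$ operations.*

*Proof.* Fix an objective and an optimal set $X$ of size $b$. Some coloring gives its members distinct colors. Consider a node of height $t$ with $l$ leaves below it. By induction, using Lemma 4.3 and Theorem 4.6, its family $((1-\beta)^{t+1},(2l-1)\eta)$-covers the part of $X$ with those $l$ colors. Hence the output $(1-\epsilon/2,2b\eta)$-covers $X$.

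A single provider activates $v$ with probability $m_v$, so $m_vf(\{v\})\le F^*$. For $X'$ drawn from the covering distribution, Lemma 4.1 gives
$$\mathbb EF(X')\ge(1-\epsilon/2)F^*-2b\eta\sum_vm_vf(\{v\})\ge(1-\epsilon)F^*.$$
The size bound is (1) with accuracy $\epsilon/4$.

Since $1/\beta=O(\log(r/\epsilon)/\epsilon)$, every call to `Prune` keeps at most $D=(\log n)^{O_\epsilon(r\,\mathrm{polylog}\,r)}$ sets. We store $p_X$ for each kept set. Testing a singleton involves only the nonzero entries of its row, and an internal node tests at most $D^2$ sets. Each coloring therefore costs $(n_c+|M|+bn)\,\mathrm{poly}(D/\beta)$ operations, including its share of Step 3. There are $2^{O(b)}\log(2n_c)$ colorings. □

### 5.2 Subroutine for large budgets

With a large budget, we can afford a base set $S$ compared with which every other provider is weak at every user. An additive approximation is then enough.

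> **Algorithm 3:** `LargeBudget`
>
> 1. Set $\gamma=\epsilon/5$, $t=\lfloor\gamma b/r\rfloor$, $\tau=\gamma/(6r)$, $\Delta=4r^2/\gamma$ and $K=\lceil\Delta^2/\tau^2\rceil$.
> 2. For $j=1,\dots,t$, remove a 2-spanner $S_j$ of the remaining rows. Let $S=\bigcup_jS_j$. Ignore users with $z_S(v)=0$; their columns are zero.
> 3. Find a 2-spanner of the scaled columns $M_{\cdot v}/z_S(v)$, indexed by $v_1,\dots,v_{r'}$. For $x\in[0,1]^{C\setminus S}$, define $u(x)\in\mathbb R^{r'}$ by $u(x)_l=\sum_cx_cM_{cv_l}/z_S(v_l)$. Sets are identified with their indicator vectors.
> 4. Take a grid in the cube $[0,4r/\gamma]^{r'}$ that comes within Euclidean distance $\tau$ of every point of the cube. For each grid point $g$:
>    - Set $e_0=0$. For $k=1,\dots,K$, choose $X_k\subseteq C\setminus S$ of size at most $b$ that maximizes $\langle e_{k-1},u(X_k)\rangle$, and set $e_k=e_{k-1}+g-u(X_k)$.
>    - Let $x$ be the average of $X_1,\dots,X_K$. Keeping $u(x)$ and $\sum_cx_c$ fixed, move $x$ within $[0,1]^{C\setminus S}$ until at most $r+1$ coordinates are fractional. Let $T=S\cup\mathrm{supp}(x)$.
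>    - If $|T|\le b$, list $T$. Otherwise choose $\lfloor1/(2\gamma)\rfloor$ disjoint blocks of $|T|-b$ elements of $T$. For each block, list $T$ with that block removed.

**Lemma 5.2 (Large budgets).** *If $b\ge b_0$, Algorithm 3 returns a $(1-\epsilon)$-shortlist of size $(r/\epsilon)^{O(r)}$. It uses $(r/\epsilon)^{O(r)}(bn_c+n+|M|)$ operations.*

*Proof.* Since $b\ge4r/\gamma^3$, we have $t\ge\gamma b/(2r)\ge2/\gamma^2$ and $r+1\le\gamma b$. Also $|S|\le\gamma b$. Thus $|T|\le(1+2\gamma)b$, and the blocks exist.

The grid needs $(r/\epsilon)^{O(r)}$ points. Each $X_k$ is found by selecting the largest positive scores. Whenever $x$ has $r+2$ fractional coordinates, Gaussian elimination on them gives a move that makes one integral. With (F2), this proves the size and time bounds.

Let $c\notin S$. By the spanner property and nonnegativity, $M_{cv}\le2z_{S_j}(v)$ for every $j$. Averaging over $j$ gives
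$$M_{cv}\le2z_S(v)/t.\tag{2}$$
So $u(X)$ lies in the cube for every $X\subseteq C\setminus S$ of size at most $b$. The cube has diameter at most $\Delta$.

Fix an objective and an optimal set $X^*$. Let $X=X^*\setminus S$, and consider a grid point with $\|g-u(X)\|_2\le\tau$. The choice of $X_k$ gives $\langle e_{k-1},g-u(X_k)\rangle\le\tau\|e_{k-1}\|_2$. Hence
$$\|e_k\|_2^2\le(\|e_{k-1}\|_2+\tau)^2+\Delta^2,$$
and $\|e_k\|_2\le k\tau+\Delta\sqrt k$ by induction. Since $g-u(x)=e_K/K$, we obtain $\|u(x)-u(X)\|_2\le3\tau$. The column spanner now gives, for every $v$,
$$z_{T\setminus S}(v)\ge\sum_cx_cM_{cv}\ge z_X(v)-2r\cdot3\tau\,z_S(v)=z_X(v)-\gamma z_S(v).\tag{3}$$

We claim that $p_T(v)\ge(1-\gamma)p_{X^*}(v)$. If $z_S(v)\ge1/\gamma$ or $p_S(v)=1$, then $p_T(v)\ge1-\gamma$ and the claim holds. Otherwise, write $H_U=-\ln(1-p_U(v))$ for a provider set $U$. This quantity is additive over disjoint sets and is at least $z_U(v)$. By (2), $M_{cv}\le\gamma$ for all $c\notin S$, so $z_X(v)\ge(1-\gamma)H_X$. Then (3) gives
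$$H_T\ge H_S+(1-\gamma)H_X-\gamma H_S\ge(1-\gamma)H_{X^*}.$$
The claim follows from the concavity of $1-e^{-y}$.

By Lemma 4.1, $F(T)\ge(1-\gamma)F^*$. If $|T|>b$, submodularity shows that the losses from removing the individual blocks sum to at most $F(T)$. There are at least $1/(4\gamma)$ blocks. In either case, some listed set has value at least $(1-4\gamma)(1-\gamma)F^*\ge(1-\epsilon)F^*$. □

### 5.3 Algorithm design and performance

Lemmas 5.1 and 5.2 together prove the structural result.

**Theorem 5.3 (Shortlist).** *Let $M$ have rank at most $r$. For every budget $b_c$, a deterministic algorithm that reads only $M$, $b_c$ and $\epsilon$ computes a $(1-\epsilon)$-shortlist of size*
$$2^{O_\epsilon(r\log^2r)}(\log n)^{O(r/\epsilon^3)}.$$
*It uses $(\log n)^{O_\epsilon(r\,\mathrm{polylog}\,r)}(b_cn_c+n+|M|)\log(2n_c)$ operations.*

**Finding seed users.** As in [19], we complete each provider set $X$ with a subroutine `FindUser`. Let $OPT_X=\max_{|Y|\le b_v}\sigma(X,Y)$. With probability at least $1-\delta'$, the subroutine must return a feasible $Y$ and an estimate $\hat\sigma$ such that
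$$\sigma(X,Y)\ge(1-1/e-\epsilon/4)\,OPT_X,\qquad|\hat\sigma-\sigma(X,Y)|\le(\epsilon/4)\,OPT_X.$$

Under IC or LT, the greedy algorithm does this in polynomial time, even if the probabilities are tiny. The marginal gain of $v$ equals $p_X(v)$ times the mean of a samplable variable in $[0,n]$, and $OPT_X\ge\max_vp_X(v)$. So $\mathrm{poly}(n,1/\epsilon,\log(1/\delta'))$ samples estimate all required gains within $\epsilon\,OPT_X/(8b_v)$. The usual greedy analysis gives the first inequality. Summing the estimated gains of the selected users gives the second.

> **Algorithm 4:** `AIM-Shortlist`
>
> 1. Compute a $(1-\epsilon/4)$-shortlist $\mathcal X$ by Theorem 5.3.
> 2. Run `FindUser` on each $X\in\mathcal X$ with $\delta'=\delta/|\mathcal X|$.
> 3. Return the pair $(X,Y)$ with the largest estimate.

**Theorem 5.4 (AIM-Shortlist).** *Let $M$ have rank at most $r$, and let influence propagate under IC or LT. With probability at least $1-\delta$, Algorithm 4 returns a solution with*
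$$\sigma(X,Y)\ge(1-1/e-\epsilon)\,OPT.$$
*If $T_{\rm user}$ is the polynomial cost of one call to* `FindUser`*, the total cost is*
$$2^{O_\epsilon(r\,\mathrm{polylog}\,r)}\cdot n^{o(1)}\cdot\big((b_cn_c+n+|M|)\log(2n_c)+T_{\rm user}\big),$$
*where the $o(1)$ term does not depend on $r$ or $\epsilon$.*

*Proof.* Let $(X^*,Y^*)$ be optimal. Applying the shortlist property to $f(A)=\sigma(A\cap Y^*)$ gives $X\in\mathcal X$ with $OPT_X\ge(1-\epsilon/4)OPT$. All calls succeed with probability at least $1-\delta$. In that event, the pair found for this $X$ has spread at least $(1-1/e-\epsilon/2)OPT$. Selecting by estimates loses at most $(\epsilon/2)OPT$.

For the cost, use $(\log n)^x\le x^{2x}\,2^{\sqrt{\log n}\,\log\log n}$ for $x\ge1$. This inequality follows by comparing $x$ with $\sqrt{\log n}$. □

For fixed $\epsilon$, the algorithm runs in polynomial time up to rank $\log n/(\log\log n)^{O(1)}$. The bound for SDG is polynomial only for constant rank.

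## 6 LIMITS OF APPROXIMATION

### 6.1 Length of a shortlist

**Theorem 6.1 (Threshold at one half).**

*(a) For every matrix of rank at most $r$ and every budget, there exists a $(1/2-\epsilon)$-shortlist of size $2^{O_\epsilon(r\log^2r)}$.*

*(b) Fix $\epsilon$ and an even $r$. For infinitely many $n$, there is a matrix of rank at most $r$ for which every $(1/2+\epsilon)$-shortlist with $b_c=1$ has $\Omega((\log n)^{\epsilon r/2})$ members. The implied constant depends on $r$ and $\epsilon$. This holds even if the list need only work for IC networks.*

*Proof.* (a) By Lemma 5.2, we may assume $b<b_0$. Let $\gamma=\epsilon/4$ and $q=\lceil c_0r/\gamma^2\rceil$, and fix a group $\mathcal G$ of Lemma 4.4. A *test* consists of a center $X\in\mathcal G$ and users $v_1,\dots,v_q$ with $z_X(v_a)>0$. A set $X'\in\mathcal G$ *passes* the test if $z_{X'}(v_a)\le(1-\gamma)z_X(v_a)$ for at most $(1/2+\gamma)q$ indices $a$.

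Consider a sequence of tests in which no center passes any of the other tests. Define functionals as in Theorem 4.6. Then $|J_{ij}\cap J_{ji}|\ge2\gamma q$ for all $i\ne j$. By Lemma 4.5(b), the sequence has fewer than $N_0=r^{O(r/\gamma^3)}$ terms.

Now draw $N_0$ independent tests from any distribution. Some center must pass another of the tests. By a union bound and symmetry, the second center passes the first test with probability at least $N_0^{-2}$. Hence some fixed set passes a random test with at least this probability. By the minimax theorem, some distribution on $\mathcal G$ passes every test with probability at least $N_0^{-2}$.

Passing a test is a fixed Boolean combination of $q$ halfspace conditions on $z_{X'}$. So (F3) gives $r^{O(r/\gamma^3)}$ sets such that every test is passed by one of them. List these sets for every group, together with the empty set.

Take an objective with $F^*>0$, an optimal set $X$, and the weights of Lemma 4.1. Put $\mu(v)=w_vp_X(v)/F^*$. Approximating $\mu$ by (F3) gives a test with center $X$, which some listed $X'$ in the group of $X$ passes. Thus
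$$\mu\{v:z_{X'}(v)\le(1-\gamma)z_X(v)\}\le1/2+2\gamma.$$
Lemmas 4.1 and 4.4 yield $F(X')\ge(1-\mathbb E_\mu\ell_v(X',X))F^*\ge(1/2-4\gamma)F^*$.

(b) Let $d=r/2$, $\omega=\lceil5/\epsilon\rceil$, $L\ge1$ and $K=\omega^{2L+2}$. The providers are the vectors $t\in[L]^d$, and we write $t_{d+i}=L+1-t_i$. For each $i\in[2d]$, create a block $V_i$ of $K/\omega$ users and a separate audience of $K$ users. Set $M_{tv}=\omega^{-2t_i}$ for $v\in V_i$, and $M_{tv}=0$ on the audiences. The rank is at most $2d$, and $L=\Theta(\log n)$.

In the network $G_t$, exactly $\omega^{2t_i+1}$ users of $V_i$ have probability-one edges to the whole $i$-th audience. There are no other edges. Take $Y=V$. Provider $t$ reaches each audience with probability at least $1-e^{-\omega}$, so its spread is at least $2dK(1-1/\omega)$.

Suppose that $t'$ agrees with $t$ in $a$ of the first $d$ coordinates. For every other $i\le d$, it reaches one of the audiences $i$ and $d+i$ with probability at most $1/\omega$. Including the blocks themselves, its spread is at most $K(d+a+3d/\omega)$. Ratio $1/2+\epsilon$ therefore requires $a\ge d(2\epsilon-5/\omega)\ge\epsilon d$.

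A fixed $t'$ meets this condition for at most a $2^dL^{-\epsilon d}$ fraction of the vectors $t$. So the list has at least $L^{\epsilon d}/2^d$ members. □

### 6.2 Ratio and running time

The all-ones matrix turns AIM into classical influence maximization [9]. Under IC, ratio $1-1/e+\epsilon$ is therefore NP-hard at rank one.

For the running time, we use the *randomized Satisfiability Hypothesis* [20, 26]. It states that for no constant $c>0$ can CNF-SAT, or equivalently 3SAT, be solved on inputs of size $m$ in randomized time $O(2^{m^{1-c}})$. We apply the three-layer construction of Chen et al. [9] to a shorter proof system.

**Theorem 6.2 (Dependence on the rank).** *Assume the randomized Satisfiability Hypothesis, and fix $\rho,c\in(0,1)$. No randomized algorithm achieves ratio $\rho$ for AIM under IC in time $2^{O(r^{1-c})}$ times a polynomial in the input size.*

*Proof.* Fix an integer $t>7/\rho$. By Moshkovitz and Raz [22] (see [21, Theorem 2.1]), 3SAT of size $m$ reduces in polynomial time to the following problem. We are given a biregular bipartite graph on $P\cup Q$ of size $m^{1+o(1)}$ and label sets of constant size. Each edge $e=(i,j)$, with $i\in P$, has a map $\pi_e$, and it is satisfied if $\pi_e$ sends the label of $i$ to the label of $j$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $t^{-4}$ fraction.

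Create a provider $(j,y)$ for each $j\in Q$ and label $y$, and a user $(i,x)$ for each $i\in P$ and label $x$. Let $M_{(j,y),(i,x)}$ be the fraction of the edges $e$ at $i$ that end at $j$ and have $\pi_e(x)=y$. Give each $i\in P$ an audience of $t$ further users with zero columns. Every user $(i,x)$ influences this audience with probability one. Set $b_c=|Q|$ and $b_v=|P|$. The rank is at most $n_c\le m^{1+o(1)}$.

A satisfying labeling gives seeds with $z_X(v)=1$ for all $v\in Y$. Their spread is at least $(1-1/e)t|P|$.

Now suppose that the formula is unsatisfiable. Any solution assigns lists of labels $L_i,L_j$ to the vertices. Put $N_e=|\{x\in L_i:\pi_e(x)\in L_j\}|$. The audience of $i$ is reached with probability at most the average of $N_e$ over the edges at $i$. We bound the expected number of audiences reached in three parts.

- At most $|P|/t$ vertices $i$ have $|L_i|>t$.
- Among the edges at the other vertices, those with $|L_j|>t^2$ form at most a $t^{-2}$ fraction of all edges and have $N_e\le t$. They contribute at most $|P|/t$.
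- Random labels drawn from the lists satisfy each remaining edge with probability at least $N_e/t^3$. These edges contribute at most $t^3t^{-4}|P|$.

The spread is thus at most $|P|+t\cdot3|P|/t=4|P|<\rho(1-1/e)t|P|$. Spreads in this network can be computed exactly in polynomial time. The assumed algorithm would therefore decide 3SAT in time $2^{m^{1-c+o(1)}}$. □

## 7 RELATED WORK

The closest works are [9] and [19], which we discussed in Sections 1 and 3. Two other lines of research supplied ideas.

The first concerns small representative families. Approximate Pareto sets [25] preserve a fixed number of objectives, and $\epsilon$-kernels [2] preserve one linear objective at a time. Nets for low-rank matrices give additive approximations for bilinear problems [4]. A shortlist must give a multiplicative guarantee for all submodular combinations of $n$ coordinates. Alternating merging with pruning follows the use of representative families in parameterized algorithms [12]. The iteration in Algorithm 3 is the standard Frank–Wolfe approach to approximate Carathéodory decompositions.

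The second concerns sequences in which each element has a witness against its predecessors. These appear as semi-ladders [10] and in the $\epsilon$-scatter dimension [1]. Ramsey arguments for tuples of witnesses are used in [10] and, together with VC-dimension, in [17]. The splitting step of Lemma 4.5 is in the spirit of results on homogeneous rectangles in semi-algebraic relations [5] and low-rank matrices [14]. Its symmetry argument resembles the one used for inference dimension [15]. Our proof makes progress on a constant fraction of the colors at once, which keeps the exponent of $\log n$ linear in $r$.

Finally, Lemma 4.4 uses the deterministic point-query sketch from sparse recovery [24], and Theorem 6.1(a) follows the piercing scheme of Alon and Kleitman [3].

## 8 CONCLUSION

For low-rank provider–user matrices, the choice of providers can be narrowed to polylogarithmically many candidates before the social network is known. This gives AIM the same ratio $1-1/e-\epsilon$ as classical influence maximization, with a dependence on the rank that is nearly optimal under the randomized Satisfiability Hypothesis.

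These are worst-case asymptotic results. The constants in our bounds are large, and we have not evaluated the algorithms experimentally. It remains open whether the factor $2^{O_\epsilon(r\,\mathrm{polylog}\,r)}$ can be reduced to $2^{O_\epsilon(r)}$.

## REFERENCES

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *FOCS*, 2023.

[2] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *JACM*, 51(4), 2004.

[3] N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 96(1), 1992.

[4] N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. In *STOC*, 2013.

[5] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *JCTA*, 111(2), 2005.

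[6] N. Alon, R. Yuster, and U. Zwick. Color-coding. *JACM*, 42(4), 1995.

[7] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 74(1), 2008.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36(4), 1989.

[9] W. Chen, F. Li, T. Lin, and A. Rubinstein. Combining traditional marketing and viral marketing with amphibious influence maximization. In *EC*, 2015.

[10] G. Fabiański, Mi. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. In *STACS*, 2019.

[11] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 45(4), 1998.

[12] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *JACM*, 63(4), 2016.

[13] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

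[14] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

[15] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[16] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[17] K. Kluk, H. Le, W. Nadara, Ma. Pilipczuk, H. Tierno, and Vinayak. A polynomial coreset for furthest neighbor in planar metrics. arXiv:2603.28100, 2026.

[18] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 62(3), 2001.

[19] Y. Lin and J. C. S. Lui. Where & who should you advertise? Influence maximization for two-layer networks. Technical report, 2017.

[20] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

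[21] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing*, 11, 2015.

[22] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *JACM*, 57(5), 2010.

[23] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.

[24] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 441, 2014.

[25] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[26] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.

## APPENDIX

**Proof of Lemma 4.4.** Let $\kappa=1+2\ln(1/\gamma)$ and $\xi=\gamma^2/(34\kappa^2)$. By Hoeffding's inequality and a union bound, there is a matrix $Q\in\{\pm1\}^{s\times b}$ with $s=O(\log(2b)/\xi^2)$ whose distinct columns have inner products in $[-\xi s,\xi s]$.

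Order the members of each set $X$. Let $x(v)\in[0,1]^b$ list the numbers $M_{cv}$ for $c\in X$, padded with zeros. The $s+1$ functions $v\mapsto\sum_lx_l(v)$ and $v\mapsto(Qx(v))_k$ belong to $W$ and have sup norm at most $b$. Use (F1) to partition this ball of $W$ into parts of diameter at most $\xi$. Group the sets according to the parts that contain their $s+1$ functions. The number of groups is at most
$$(1+4b/\xi)^{r(s+1)}=2^{O(r\log^2(2b)/\gamma^5)}.$$

Let $X,X'$ be in one group, and fix $v$. We first show that
$$|p_X(v)-p_{X'}(v)|\le\gamma^2.\tag{4}$$
Write $x,x'$ for the two vectors at $v$, and let $y=x-x'$. Then $|\sum_ly_l|\le\xi$ and $\|Qy\|_\infty\le\xi$. Each coordinate of $Q^{\mathsf T}Qy/s$ has absolute value at most $\xi$, and it differs from the corresponding coordinate of $y$ by at most $\xi\|y\|_1$. Hence $\|y\|_\infty\le\xi(1+\|y\|_1)$.

If $\|x\|_1>\kappa$, both vectors have sum at least $2\ln(1/\gamma)$. Both probabilities then lie in $[1-\gamma^2,1]$, and (4) holds.

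Otherwise, $\|x\|_1+\|x'\|_1\le3\kappa$, so $\|y\|_\infty\le4\kappa\xi$. Write
$$1-p_X(v)=e^{-\sum_lx_l}\prod_l\psi(x_l),\qquad\psi(t)=(1-t)e^t.$$
On $[0,1]$ we have $0\le\psi\le1$ and $|\psi'(t)|\le et$. Changing one factor at a time gives
$$|p_X(v)-p_{X'}(v)|\le\xi+e\sum_l(x_l+x_l')|y_l|\le\xi+12e\kappa^2\xi\le\gamma^2.$$

If $p_X(v)\ge\gamma$, then (4) bounds the loss by $\gamma$. If $p_X(v)<\gamma$ and $z_{X'}(v)>(1-\gamma)z_X(v)$, then
$$p_{X'}(v)\ge1-e^{-(1-\gamma)p_X(v)}\ge(1-\gamma)(1-\gamma/2)\,p_X(v)\ge(1-2\gamma)\,p_X(v).\qquad\square$$

**Proof of Lemma 4.5.** We treat both cases together. Let $J^*_{ij}=J_{ij}$ in case (a), and $J^*_{ij}=J_{ij}\cap J_{ji}$ in case (b). Thus $|J^*_{ij}|\ge\gamma q$ for all $j<i$.

*Chains.* For $I\subseteq[N]$ and a color $a\in[q]$, an *$a$-chain in $I$* is a sequence $(i_1,j_1),\dots,(i_m,j_m)$ of pairs in $I^2$ such that
$$|h_{i_ka}(z_{j_k})|>2r^2\ \text{ for all }k,\qquad|h_{i_ka}(z_{j_l})|\le r\ \text{ for all }l<k.$$
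In case (b), we require the second condition for all $l\ne k$. Let $\lambda_a(I)$ be the maximum length of such a chain. It cannot increase when $I$ shrinks. We claim that $\lambda_a(I)\le\Lambda$, where $\Lambda=r\log R$ in case (a) and $\Lambda=r$ in case (b).

In case (b), a chain of length $r+1$ would give a strictly diagonally dominant matrix of order $r+1$ and rank at most $r$. This is impossible.

In case (a), choose among the $z_j$ a basis of their span with maximum absolute determinant, and divide its vectors by $R$. Every $h_{ia}$ has absolute value at most one on these scaled vectors. We exchange $z_{j_1},z_{j_2},\dots$ into this basis in turn. Before step $k$, the functional $h_{i_ka}$ has absolute value at most $r$ on every current basis vector. Since $|h_{i_ka}(z_{j_k})|>2r^2$, some coefficient of $z_{j_k}$ in the current basis exceeds two in absolute value. Replacing that basis vector by $z_{j_k}$ at least doubles the absolute determinant. The determinant never exceeds the original maximum, so $2^m\le R^r$. This proves the claim.

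*The process.* Start with $I=[N]$. Some colors will be *retired*, and a retired color will belong to no $J_{ij}$ with $i,j\in I$. While $|I|\ge2$, perform whichever of the following two steps applies.

*Net step.* Suppose that at least $\gamma q/2$ unretired colors have $\lambda_a(I)=0$. For each such color, $|h_{ia}(z_j)|\le2r^2$ for all $i,j\in I$. Give the span of $\{z_j:j\in I\}$ the norm whose unit ball is $\mathrm{conv}\{\pm z_j:j\in I\}$. These functionals then have norm at most $2r^2$.

By (F1), we can replace $I$ by a subset of relative size at least $(13r^2/\gamma)^{-r}$ whose vectors have pairwise distances at most $\gamma/(3r^2)$. For $i,j$ in the new set, these colors satisfy $h_{ia}(z_j)\ge1-2\gamma/3$. We retire them. There are at most $2/\gamma$ net steps.

*Splitting step.* Otherwise, let $U=\{a:\lambda_a(I)\ge1\}$. Then $|J^*_{ij}\cap U|\ge\gamma q/2$ for all $j<i$ in $I$.

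Let $s=\lceil32r/\gamma\rceil$. Draw $s$ independent uniform pairs $(i,a)\in I\times[q]$, and call their functionals $g_1,\dots,g_s$. For $j\in I$, put
$$T_j=\{k\in[s]:|g_k(z_j)|\le1\}.$$
Let $K_{ij}$ be the set of colors $a$ for which $h_{ia}=\sum_{k\in T_j}\alpha_kg_k$ for some coefficients with $\sum_k|\alpha_k|\le r$. The set $K_{ij}$ depends on $j$ only through $T_j$, and
$$a\in K_{ij}\ \Longrightarrow\ |h_{ia}(z_j)|\le r.\tag{5}$$

Fix $j$ and draw one more functional $g_{s+1}$. Call a drawn functional *small* if its absolute value at $z_j$ is at most one. The small functionals among the $s+1$ have a 1-spanner of size at most $r$. So at most $r$ of the draws are small without being a combination of the other small draws with coefficients of total absolute value at most $r$. By symmetry, the last draw has this property with probability at most $r/(s+1)\le\gamma/32$. Averaging over $j$, we can fix $g_1,\dots,g_s$ so that
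$$\sum_{i,j\in I}|J_{ij}\setminus K_{ij}|\le\gamma q|I|^2/32.$$

Let $K^*_{ij}=K_{ij}$ in case (a), and $K^*_{ij}=K_{ij}\cap K_{ji}$ in case (b). At most $|I|^2/8$ pairs $j<i$ have $|J^*_{ij}\setminus K^*_{ij}|>\gamma q/4$. There are at least $|I|^2/4$ pairs in total. So at least $|I|^2/8$ pairs satisfy $|K^*_{ij}\cap U|\ge\gamma q/4$.

Put $\theta=2^{-(2s+q+3)}$. Among these pairs, at least $\theta|I|^2$ have the same triple $(T_i,\,T_j,\,K^*_{ij}\cap U)$. Let $J$ be its third component. Let $I_1$ and $I_2$ be the sets of indices that occur in these pairs as $j$ and as $i$, respectively. Then $|I_1|,|I_2|\ge\theta|I|$ and $|J|\ge\gamma q/4$.

Since $T_j$ is constant on $I_1$, we have $J\subseteq K_{ij}$ for *all* $i\in I_2$ and $j\in I_1$. In case (b), we likewise have $J\subseteq K_{ji}$, since $T_i$ is constant on $I_2$. By (5), for every $a\in J$, an $a$-chain in $I_1$ followed by an $a$-chain in $I_2$ is an $a$-chain in $I$. Hence
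$$\lambda_a(I_1)+\lambda_a(I_2)\le\lambda_a(I)\qquad\text{for all }a\in J.$$
For one of $I_1$ and $I_2$, the value of $\lambda_a$ is therefore at most $\lambda_a(I)/2$ for at least half of the colors in $J$. Replace $I$ by that set.

*Counting the steps.* Let $\Phi$ be the total number of binary digits of the numbers $\lambda_a(I)$, where zero has no digits. Initially $\Phi\le q(1+\log\Lambda)$, and $\Phi$ never increases. Since $J\subseteq U$, each splitting step lowers $\Phi$ by at least $\gamma q/8$. So there are at most $8(1+\log\Lambda)/\gamma$ splitting steps.

The process therefore stops, and it stops with $|I|=1$. Multiplying the losses of all steps gives
$$N\le(13r^2/\gamma)^{2r/\gamma}\cdot2^{\,8(2s+q+3)(1+\log\Lambda)/\gamma}=\Lambda^{O(q/\gamma)},$$
where the last equality uses $\Lambda\ge r\ge2$ and $q\ge r/\gamma^2$. □
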